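# Tight Communication Bounds for Distributed Resilient Submodular Maximization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zhou and Tokekar split $N$ robots into $K$ cliques that maximize a monotone submodular function against $\alpha$ attacks without talking to one another. We determine how far their curvature-free guarantee can be improved, both in that model and with short messages between cliques. Let $h=\min\{\alpha+1,N-\alpha\}$. Consider a fixed number $K\ge2$ of equal-size cliques with private coins and unlimited local computation, and objectives whose nonzero values lie in $[1,2^h]$. Without communication, the best ratio achievable in expectation is $\Theta(1/\log^K h)$. The first $\log_2\log_2 h$ broadcast bits raise it to $\Theta(1/\log h)$, along a curve that we determine up to constants. Further bits gain at most a constant factor until $\Omega(\log h)$ have been sent, while $O(\log h)$ bits give ratio $1/(2K)$. For fixed $\varepsilon\in(0,1)$ and a fixed number $r$ of rounds, messages of $h^{(1-\varepsilon)/r}$ bits leave the ratio at $\Theta(1/\log h)$, and messages of $O(h^{1/r}\log h)$ bits give $1/(2K)$. The hard instances are target detection problems.**

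## I. Introduction

A robot team that expects attacks must balance redundancy against coverage. When the team is divided into groups, the right balance for one group depends on how many attacks the other groups will attract. Even if the total number of attacks is public, its split among the groups is not. This raises three questions:

- *(Isolation)* What can the groups guarantee without communicating?
- *(Bandwidth)* How much does each transmitted bit improve that guarantee?
- *(Latency)* How long must messages be if there is time for only a few rounds?

We study these questions in the model of Zhou and Tokekar [1], where $N$ robots form $K$ cliques and face $\alpha$ worst-case attacks. Without attacks, cliques that optimize separately obtain ratio $1/K$, by subadditivity. We measure the additional cost of resilience in terms of
$$h=\min\{\alpha+1,\;N-\alpha\}.$$

**Related work.** *(Resilient submodular maximization)* Constant ratios are known for the centralized problem with a cardinality constraint and few removals [5], [6]. Curvature-dependent ratios are known for matroid constraints [4].

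*(Distributed resilient maximization)* The guarantee stated in [1] is the larger of $(1-\nu_f)/2$, where $\nu_f$ is the curvature, and a term that is at most $1/h$. The closest subsequent work is by Zhou, Tzoumas, Pappas and Tokekar [2]. They show that a myopic rule achieves $1-\nu_f$. They also let cliques exchange messages to estimate their share of the attacks, which helps in simulations but leaves the guarantee unchanged. Liu, Zhou, Tokekar and Williams [3] reproduce the centralized algorithm by consensus, and their curvature-free term is again $1/h$. Limited information without attacks is studied in [7], [8]. We know of no published lower bound on the communication needed to divide the attacks among cliques.

*(Techniques)* We use the round elimination method of Miltersen, Nisan, Safra and Wigderson [9], in the information-theoretic style of Sen and Venkatesh [10]. One of our protocols adapts the idea of the classical logarithmic-cost median protocol [11]. The trade-off between bits sent and the probability of agreeing on a random string is studied in [12], [13]. Randomly shifted geometric thresholds are a standard device; see, e.g., [14].

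**Contributions.** Our guarantees hold in expectation, allow unlimited local computation, and assume nothing about curvature. For fixed $K\ge2$ and $\varepsilon\in(0,1)$, equal-size cliques, and nonzero objective values in $[1,2^h]$, we prove the following.

- *(No communication)* The optimal ratio with private coins is $\Theta(1/\log^K h)$. Thus each additional clique costs a logarithmic factor. This already holds for values in $[1,h]$.
- *(Total communication)* With $b\le(1-\varepsilon)\log h$ broadcast bits, the optimal ratio is
$$\Theta\!\left(\frac1{\log h}\,\min\Big\{1,\frac{2^b}{\log h}\Big\}^{K-1}\right).$$
A deterministic protocol achieves $1/(2K)$ with $O(\log h)$ bits.
- *(Rounds)* For fixed $r$, the optimal $r$-round ratio is $\Theta(1/\log h)$ with messages of $h^{(1-\varepsilon)/r}$ bits. It is at least $1/(2K)$ with messages of $O(h^{1/r}\log h)$ bits.

**Organization of rest of the paper.** Section II defines the model, and Section III gives the algorithms. Section IV states the theorems. Section V constructs the hard instances, and Section VI concludes. The proofs are in the appendix.

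**Notations:** We write $[n]=\{1,\dots,n\}$ and $f(x)=f(\{x\})$. The symbol $\log$ denotes the base-2 logarithm, and $\ell=\log h$. Total variation distance is denoted by $\mathrm{TV}$.

## II. Problem Formulation

The robots are partitioned into $K\ge 2$ cliques of sizes $N_1,\dots,N_K$. Robot $i$ has a finite strategy set $\mathcal X_i$, and these sets are disjoint. An *assignment* gives each robot one strategy, and a *partial assignment* gives each robot at most one.

The objective $f$ is a monotone submodular function on $\bigcup_i\mathcal X_i$ with $f(\emptyset)=0$. Its nonzero values lie in $[1,2^R]$ for an integer $R\ge1$. We assume $h\ge2$. Define
$$\mathrm{val}(\mathcal S)=\min_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|\le\alpha}f(\mathcal S\setminus\mathcal A),\qquad f^\star=\max_{\text{assignments }\mathcal S}\mathrm{val}(\mathcal S).$$

**Problem 1** (Resilient maximization with limited communication). *The clique sizes, $\alpha$ and $R$ are public. Each clique knows $f$ only on sets of its own robots' strategies. After communicating, each clique assigns strategies to its robots. An algorithm has ratio $\eta$ if the resulting assignment satisfies $\mathbb E[\mathrm{val}(\mathcal S)]\ge\eta f^\star$ on every instance.*

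The minimum is inside the expectation, so the attacker sees the realized assignment. Cliques have independent private coins. They have a *shared seed* only where we say so. We use two communication models.

- A *$b$-bit protocol* is a binary tree of depth $b$. At each internal node, a designated clique broadcasts one bit, which selects the next node. Let $\eta(b)$ be the supremum of the ratios of such protocols. The setting of [1] is $b=0$.
- An *$(r,\beta)$-protocol* has $r$ rounds. In each round, all cliques simultaneously broadcast $\beta$ bits each. Let $\eta(r,\beta)$ be the corresponding supremum.

Messages and outputs may depend on the clique's input, its coins and all earlier broadcasts.

## III. Algorithm

For a partial assignment $\mathcal P$ and a level $t>0$, define the *resistance*
$$\mathrm{res}(\mathcal P,t)=\min\{|\mathcal A|:\mathcal A\subseteq\mathcal P,\ f(\mathcal P\setminus\mathcal A)<t\}.$$
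If the cliques' resistances at level $t$ sum to more than $\alpha$, the team keeps value at least $t$. The cliques therefore want to maximize resistance at a common level near $f^\star/K$. They can either guess this level or search for it.

### A. Guessing the Level

A clique can serve many levels at once if they are a factor $h$ apart. For an integer $J\ge1$ and a *phase* $p\in\{0,\dots,J-1\}$, let
$$\mathcal T_p=\{h^{\,i+p/J}:i\in\mathbb Z\}\cap[1/(3Kh),\,2^R].$$

**Algorithm 1: Planning at clique $k$, given a phase $p$**

1. Find an assignment $\mathcal O_k$ of the clique that maximizes its own value after the worst removal of at most $\alpha$ strategies. Call this value $g_k$, and set $\mathcal S_k\leftarrow\mathcal O_k$.
2. For each $t\in\mathcal T_p$ with $t>g_k$, in increasing order:
   - Among the clique's partial assignments that use only strategies with $f(x)\ge t/h$, find one, $\mathcal P_k(t)$, that maximizes $\mathrm{res}(\cdot,t)$.
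   - For each robot used by $\mathcal P_k(t)$, replace its strategy in $\mathcal S_k$ by its strategy in $\mathcal P_k(t)$.
3. Return $\mathcal S_k$.

The phases are chosen at random, as specified in the appendix.

### B. Searching for the Level

Let $\rho_k(t)$ be the largest resistance at level $t$ of an assignment of clique $k$. For $q\in\{0,\dots,R+1\}$, let $c_k(q)$ be the point nearest to $\rho_k(2^q)$ in the public interval
$$\big[\max\{0,N_k-(N-\alpha)\},\ \min\{N_k,\alpha+1\}\big].\tag{1}$$
This interval is nonempty and has length at most $h$. The function $c_k$ is integer-valued and nonincreasing. Let $q^\star$ be the largest $q$ with $\sum_kc_k(q)>\alpha$. Lemma 2 shows that it exists whenever $f^\star>0$.

**Algorithm 2: Dividing the attacks**

1. Communicate to find integers $0\le a_k\le c_k(q^\star)$ with $\sum_ka_k>\alpha$.
2. Each clique with $a_k\ge1$ chooses an assignment that is optimal against $a_k-1$ attacks on that clique. The others choose arbitrarily.

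The appendix gives two implementations of the first step.

## IV. Performance Analysis

Throughout this section, **every clique is assumed to have at least $\lfloor h/K\rfloor$ robots**. This holds, in particular, when clique sizes differ by at most one. Only the impossibility results need it.

**Theorem 1** (No communication). *If $h\ge2^{20}$, $2\le K\le\ell$ and $R\ge\ell$, then*
$$\frac1{3K}\Big(\frac K{4\ell}\Big)^K\ \le\ \eta(0)\ \le\ 4\Big(\frac{320K}{\ell}\Big)^K .$$

**Theorem 2** (Total communication). *Fix $K\ge2$ and $\varepsilon\in(0,1)$. Let $h$ be sufficiently large, and let $\ell^{4K/\varepsilon}\le R\le h$.*

1. *For every integer $0\le b\le(1-\varepsilon)\log R$,*
$$\eta(b)=\Theta\!\left(\frac1\ell\min\Big\{1,\frac{2^b}{\ell}\Big\}^{K-1}\right).$$
2. *A deterministic protocol with $O(\ell)$ bits has ratio $1/(2K)$.*

**Theorem 3** (Rounds). *Fix $K\ge2$, $r\ge1$ and $\varepsilon\in(0,1)$. Let $h$ be sufficiently large, and let $\ell^{4Kr/\varepsilon}\le R\le h$.*

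1. *If $\lceil\log\ell\rceil\le\beta\le R^{(1-\varepsilon)/r}$, then $\eta(r,\beta)=\Theta(1/\ell)$. The same holds with a shared seed.*
2. *If $\beta\ge(R+1)^{1/r}\lceil\log(h+1)\rceil$, a deterministic $(r,\beta)$-protocol has ratio $1/(2K)$.*

The implied constants depend only on the fixed parameters.

**Approximation performance.** For fixed $K$, Theorem 1 improves the curvature-free guarantee from order $1/h$ to order $1/\log^K h$ in expectation, and shows that this is optimal. In particular, isolated cliques cannot achieve a ratio that depends on $K$ alone. At $K=\lfloor\ell/640\rfloor$, the optimal ratio is already $h^{-\Omega(1)}$.

**Communication.** The protocols attaining Theorems 2(1) and 3(1) broadcast only random bits, which can be sent before the objective is known. Throughout these ranges, messages about the objective are no more useful than random ones, up to constants.

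**Range of values.** The instances for Theorem 1 have nonzero values in $[1,h]$. Theorems 2 and 3 require at least a quasi-polynomial range. Some dependence on $R$ is unavoidable, since the protocol of Theorem 3(2) works for every $R$.

**Running time.** Both algorithms solve their local problems exactly. Unlike the algorithm of [1], they are not claimed to run in polynomial time. The impossibility results hold regardless of running time.

## V. Hard Instances

### A. A Target Detection Objective

Fix an integer $L\ge1$, and put $M=4^L$ and $\Lambda=2^{2L+2}$. Each robot belongs to a *tier* $v\ge1$. Tier $v$ has targets $(v,1),\dots,(v,L)$, which are common to all cliques. A robot's strategy is to watch one target of its tier.

Target $(v,y)$ has weight $\Lambda^v2^y$. Each robot watching it detects it independently with probability $4^{-y}$. If $n_{v,y}(\mathcal S)$ strategies in $\mathcal S$ watch this target, the expected detected weight is
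$$f(\mathcal S)=\sum_{v,y}\Lambda^v2^y\Big(1-(1-4^{-y})^{n_{v,y}(\mathcal S)}\Big).\tag{2}$$
Each summand is an increasing concave function of a cardinality, so $f$ is monotone and submodular.

A clique's input is determined by its *layout*, the list of its robots' tiers. We call a tuple of layouts *$(m,\tau,j)$-critical*, for $j\in[L]$, if:

- exactly $m-4^j$ robots in total lie below tier $\tau$; and
- every clique has at least $LM$ robots in tier $\tau$.

If $m$ robots must survive, the attacker can spare all those below tier $\tau$ and only $4^j$ others. We will show that every clique must then favor a target close to $(\tau,j)$.

We construct distributions $\mathcal D_0,\mathcal D_1,\dots$ on tuples $(W_1,\dots,W_K,\tau,j)$. Under $\mathcal D_s$, each layout $W_k$ has $n_s$ robots in tiers $[T_s]$, and the tuple of layouts is $(m_s,\tau,j)$-critical.

### B. Hiding the Target

Set $n_0=(L+2)M$, $T_0=2$, $m_0=2M$ and $\tau=2$. Draw $j\in[L]$ and $w\in\{0,\dots,M-1\}$ independently and uniformly.

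Clique 1 has $w$ robots in tier 1, and clique 2 has $2M-4^j-w$. All remaining robots lie in tier 2. This defines $\mathcal D_0$. The two counts together determine $j$, but either one alone says little about it.

### C. Hiding the Tier

Fix an integer $B\ge1$. To sample from $\mathcal D_{s+1}$, proceed as follows.

1. Draw $i\in[B]$ and $u_1\in\{0,\dots,B-1\}$ independently and uniformly. Set $u_2=2B-i-u_1$, and $u_k=0$ for $k\ge3$.
2. Independently draw $(W_1^i,\dots,W_K^i,\tau,j)$ from $\mathcal D_s$.
3. For every $k$ and every $i'\in[B]\setminus\{i\}$, independently draw a *decoy* $W_k^{i'}$ from the marginal law of $W_k$ under $\mathcal D_s$.
4. Give clique $k$ all of its $B$ layouts, with the tiers of $W_k^{i'}$ increased by $1+(i'-1)T_s$ for each $i'\in[B]$. Add $Ku_kn_s$ robots in tier 1 and $K(2B-u_k)n_s$ robots in tier $BT_s+2$.

The new critical tier is $1+(i-1)T_s+\tau$, and $j$ is unchanged. The number of robots below this tier is
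$$Kn_s(u_1+u_2)+Kn_s(i-1)+m_s-4^j=Kn_s(2B-1)+m_s-4^j.$$
The new tuple is therefore critical, with
$$n_{s+1}=(2K+1)Bn_s,\qquad T_{s+1}=BT_s+2,\qquad m_{s+1}=m_s+Kn_s(2B-1).$$
By induction,
$$1\le m_s\le n_s\le((2K+1)B)^s\,16^L,\qquad T_s\le2(2B)^s.\tag{3}$$

## VI. Conclusion

For a fixed number of balanced cliques with unlimited local computation, the best curvature-free expected ratio in the model of [1] is $\Theta(1/\log^K h)$. For objectives with values up to $2^h$, a few random bits raise it to $\Theta(1/\log h)$. A constant ratio then takes $\Theta(\log h)$ bits in total, or $h^{1/r\pm o(1)}$ bits in a fixed number $r$ of rounds.

We have not determined the corresponding trade-offs for polynomial-time algorithms, or the effect of communication when objective values are polynomially bounded.

## Appendix

### a) Analysis of Algorithm 1

**Lemma 1.** *For every instance, there is a phase $p^\star$ such that, if all cliques run Algorithm 1 with phase $p^\star$, then $\mathrm{val}(\mathcal S)\ge f^\star/(3Kh^{1/J})$.*

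*Proof.* We may assume $f^\star>0$, so $1\le f^\star\le2^R$. Some $\mathcal T_{p^\star}$ then contains a level $t$ with
$$\frac{f^\star}{3Kh^{1/J}}\le t\le\frac{f^\star}{3K}.$$
Suppose that all cliques use $p^\star$ and that some attack leaves value less than $t$. Let it remove $\alpha_k$ robots from clique $k$, where $\sum_k\alpha_k\le\alpha$.

A strategy installed at a level $t'>t$ has value at least $t'/h\ge t$. Hence every robot assigned at a level above $t$ is attacked.

If $g_k\ge t$, clique $k$ processes only levels above $t$. Its surviving robots then follow $\mathcal O_k$ and have value at least $g_k\ge t$, a contradiction. So $g_k<t$ for all $k$, and every clique processes level $t$. The surviving robots of $\mathcal P_k(t)$ still follow $\mathcal P_k(t)$, which gives
$$\mathrm{res}(\mathcal P_k(t),t)\le\alpha_k.\tag{4}$$

Let $\mathcal S^\star$ be optimal. Split its strategies in clique $k$ into the set $\mathcal H_k$ of those with $f(x)\ge t/h$ and the set $\mathcal U_k$ of the rest. Put $\mathcal U=\bigcup_k\mathcal U_k$.

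By (4) and the choice of $\mathcal P_k(t)$, removing at most $\alpha_k$ strategies brings the value of $\mathcal H_k$ below $t$. Combine these removals and extend them to a set $\mathcal A\subseteq\mathcal S^\star$ of size $\alpha$. By subadditivity,
$$f^\star\le f(\mathcal S^\star\setminus\mathcal A)<Kt+f(\mathcal U\setminus\mathcal A).$$

If $h=N-\alpha$, then $|\mathcal U\setminus\mathcal A|\le h$, so $f(\mathcal U\setminus\mathcal A)\le t$.

If $h=\alpha+1$, removing at most $\alpha$ strategies from $\mathcal H_k\cup\mathcal U_k$ leaves value at least $f(\mathcal U_k)-\alpha t/h$. Thus $f(\mathcal U_k)\le g_k+t<2t$, and $f(\mathcal U)<2Kt$.

In both cases $f^\star<3Kt$, contradicting the choice of $t$. ∎

**Independent phases.** For $K\le\ell$, take $J=\lceil\ell/K\rceil\le2\ell/K$, so that $h^{1/J}\le2^K$. Independent uniform phases all equal $p^\star$ with probability $J^{-K}$. Therefore
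$$\eta(0)\ge\frac1{3K}\Big(\frac K{4\ell}\Big)^K.\tag{5}$$

**Partly broadcast phases.** Take $J=2^{\lceil\log\ell\rceil}<2\ell$, so that $h^{1/J}\le2$. Clique 1 draws a uniform phase and broadcasts its first $\min\{b,\log J\}$ bits. Each other clique fills in the remaining bits independently at random. All phases equal $p^\star$ with probability $J^{-1}\min\{1,2^b/J\}^{K-1}$. Hence
$$\eta(b)\ge\frac1{12K\ell}\min\Big\{1,\frac{2^b}{2\ell}\Big\}^{K-1},\qquad \eta(r,\beta)\ge\frac1{12K\ell}\quad\text{if }\beta\ge\lceil\log\ell\rceil.\tag{6}$$

### b) Analysis of Algorithm 2

Assume $f^\star>0$. Otherwise every output is optimal, and the protocols below can simply be stopped at their communication budgets.

**Lemma 2.** *The index $q^\star$ exists and is at most $R$. Algorithm 2 has ratio $1/(2K)$.*

*Proof.* We first show that $\sum_kc_k(q)>\alpha$ if and only if $\sum_k\rho_k(2^q)>\alpha$. If some $\rho_k(2^q)$ lies below the interval (1), both sums are at most $\alpha$. If one lies above it, both sums exceed $\alpha$. Otherwise the sums are equal. The first case also shows that $c_k(q)\le\rho_k(2^q)$ for all $k$ whenever the sums exceed $\alpha$.

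If $\sum_k\rho_k(t)\le\alpha$, the attacker can bring every clique's part of an optimal assignment below $t$. Then $f^\star<Kt$. For $t=1$, this even gives $f^\star=0$, since all values below 1 are zero. Also, $\rho_k(2^{R+1})=0$ for all $k$. It follows that $0\le q^\star\le R$ and $f^\star<2K\cdot2^{q^\star}$.

Since $\sum_ka_k>\alpha$, every attack removes at most $a_k-1$ robots from some clique $k$. As $a_k\le\rho_k(2^{q^\star})$, that clique retains value at least $2^{q^\star}$. ∎

**Implementation in $r$ rounds.** Let $d=\lceil(R+1)^{1/r}\rceil$. Perform a $d$-ary search for $q^\star$ in $\{0,\dots,R\}$. In each round, every clique sends at most $d-1$ values of $c_k$, using $\lceil\log(h+1)\rceil$ bits for each. After $r$ rounds $q^\star$ is known, and we set $a_k=c_k(q^\star)$. This proves Theorem 3(2).

**Implementation with $O(\ell)$ bits.** Refine each step from $q$ to $q+1$ into $Kh$ substeps. Clique $k$ owns $h$ of them. It uses them to lower its count, one unit at a time, from $c_k(q)$ to $c_k(q+1)$. This gives locally known nonincreasing functions $\tilde c_k$ on a grid of $(R+1)Kh+1$ points. Their sum drops by at most one per substep.

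Let $\mu^\star$ be the last grid point at which the sum exceeds $\alpha$, and set $a_k=\tilde c_k(\mu^\star)$. Then $\sum_ka_k=\alpha+1$ and $0\le a_k\le c_k(q^\star)$.

The cliques maintain a public interval $I$ of grid points containing $\mu^\star$. They also maintain public real intervals $I_k\ni a_k$ of a common length $D$. Initially $I$ is the whole grid and $D=h$.

While $D\ge1$, let $\mu$ be a median point of $I$. Clique $k$ finds the point $z_k\in I_k$ nearest to $\tilde c_k(\mu)$. Using $\lceil\log 4K\rceil$ bits, it announces an estimate $e_k$ with $|e_k-z_k|\le D/(8K)$.

The differences $z_k-a_k$ are all nonnegative if $\mu\le\mu^\star$, and all nonpositive if $\mu\ge\mu^\star$. Their sum is within $D/8$ of the public number $\Delta=\sum_ke_k-(\alpha+1)$. There are three cases.

- If $\Delta>D/8$, then $\mu<\mu^\star$. Discard $\mu$ and all earlier points from $I$.
- If $\Delta<-D/8$, then $\mu>\mu^\star$. Discard $\mu$ and all later points.
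- Otherwise $|z_k-a_k|\le D/4$ for every $k$, because no two differences have opposite signs. Thus $|e_k-a_k|\le3D/8$. Replace each $I_k$ by the interval of length $3D/4$ centered at $e_k$.

Each iteration either at least halves $|I|$ or multiplies $D$ by $3/4$, and $I$ never becomes empty. After $O(\log(KRh))$ iterations we have $D<1$, which determines the integers $a_k$. For fixed $K$ and $R\le h$, this proves Theorem 2(2).

### c) Reduction to a Guessing Game

In *game $s$*, a tuple is drawn from $\mathcal D_s$, and clique $k$ receives $W_k$. After communicating, it outputs a table $y_k:[T_s]\to[L]$. The *score* is
$$2^{-\max_k|y_k(\tau)-j|}.$$

**Lemma 3.** *Suppose that*
$$Kn_s\le h\qquad\text{and}\qquad(2L+2)(T_s+3)\le R.\tag{7}$$
*An algorithm with ratio $\eta$ gives a protocol for game $s$ with the same communication and the same kind of randomness. On every tuple in the support of $\mathcal D_s$, its expected score is at least $\eta/4$.*

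*Proof.* We pad the layouts to the sizes $N_k$ using a new bottom tier and a new top tier. By (3), (7) and the assumption on clique sizes,
$$n_s\le N_k,\qquad 0\le N-\alpha-m_s\le N-Kn_s.$$
We can therefore place exactly $N-\alpha-m_s$ of the added robots in the bottom tier, in a way that depends only on public parameters. Renumber the tiers from 1, and continue to call the critical tier $\tau$. The padded tuple is $(N-\alpha,\tau,j)$-critical.

Use the objective (2). The total weight of the targets below any tier $v$ is at most
$$2^{L+1}\cdot2\Lambda^{v-1}=2^{-L}\Lambda^v.\tag{8}$$
Every strategy in tier $v$ has value at least $2^{-L}\Lambda^v\ge1$. Hence the nonzero values lie in $[1,\Lambda^{T_s+3}]\subseteq[1,2^R]$.

Run the algorithm. For each tier $v$, let $y_k(v)$ be the index of the target watched by the most robots of clique $k$ in that tier. Break ties toward the smallest index.

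*The optimum.* Let every robot in tier $\tau$ watch $(\tau,j)$. Any attack leaves at least $4^j$ robots in tiers $\tau$ and above. A survivor above tier $\tau$ has value at least $2^{-L}\Lambda^{\tau+1}\ge\Lambda^\tau2^j$. If there is none, target $(\tau,j)$ is detected with probability at least $1-1/e$. Thus $f^\star\ge\Lambda^\tau2^j/2$.

*The algorithm.* Fix $k$ and put $y=y_k(\tau)$. At least $M\ge4^j$ robots of clique $k$ watch $(\tau,y)$. Spare $4^j$ of them and all robots below tier $\tau$, and attack the remaining $\alpha$ robots. By (8),
$$\mathrm{val}(\mathcal S)\le\Lambda^\tau\big(2^{-L}+2^y\min\{1,4^{j-y}\}\big)\le2\Lambda^\tau2^{\,j-|y-j|}.$$
This holds for every $k$. Hence $\mathrm{val}(\mathcal S)/f^\star$ is at most four times the score. ∎

**Lemma 4.** *Under $\mathcal D_0$, fix $k$ and draw $y\in[L]$ from a law that depends only on $W_k$. Then $\mathbb E\,2^{-|y-j|/K}\le8K/L$.*

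*Proof.* For every $y$,
$$\sum_{j\in[L]}2^{-|y-j|/K}\le1+\frac{2K}{\ln2}\le4K.$$
If $k\ne2$, then $W_k$ is independent of $j$, which gives the bound $4K/L$. The layout $W_2$ takes at most $2M$ values, and each pair $(W_2,j)$ has probability at most $1/(ML)$. This gives the bound $2M\cdot4K/(ML)$. ∎

### d) Proof for Theorem 1

The left inequality is (5). For the right one, take $L=\lfloor\ell/20\rfloor\ge\ell/40$. Then
$$Kn_0\le\ell h^{1/5}\le h,\qquad(2L+2)(T_0+3)=10L+10\le\ell\le R,$$
so Lemma 3 applies to game 0.

For a fixed tuple, let $\phi_k$ be the expectation of $2^{-|y_k(2)-j|/K}$ over the coins of clique $k$. The score is at most $\prod_k2^{-|y_k(2)-j|/K}$, and the coins are independent. Thus, on every tuple,
$$(\eta/4)^{1/K}\le\Big(\prod_k\phi_k\Big)^{1/K}\le\frac1K\sum_k\phi_k.$$
Averaging over $\mathcal D_0$ and applying Lemma 4 gives $(\eta/4)^{1/K}\le8K/L\le320K/\ell$. ∎

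### e) Eliminating Messages

For a sample from $\mathcal D_{s+1}$, put $u=(u_1,\dots,u_K)$. Let $\xi$ consist of $u$, $i$ and the embedded sample from $\mathcal D_s$. Thus $\xi$ specifies everything except the decoys.

**Lemma 5.** *In game $s+1$, suppose each clique computes $Z_k\in\{0,1\}^\beta$ from its input and private coins. Let $P_\xi$ be the law of $Z=(Z_1,\dots,Z_K)$ given $\xi$. There are laws $Q_u$, depending only on $u$, such that*
$$\mathbb E\,\mathrm{TV}(P_\xi,Q_u)\le K\sqrt{\beta/B}.$$

*Proof.* We use two standard facts [15], with information measured in nats. For independent variables $V_1,\dots,V_B$ and any variable $Y$, we have $\sum_iI(Y;V_i)\le H(Y)$. Pinsker's inequality states that $\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)/2$.

Fix $k$ and $u_k$. Let $Q_{k,u_k}$ be the law of $Z_k$ when all $B$ layouts of clique $k$ are drawn independently from their marginal law. Let $P_{k,u_k,i,W}$ be its law when layout $i$ is instead fixed to $W$. With $W$ drawn from the marginal law, the first fact gives
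$$\sum_{i=1}^B\mathbb E_W\,\mathrm{KL}(P_{k,u_k,i,W}\,\|\,Q_{k,u_k})\le\beta\ln2.\tag{9}$$

Under $\mathcal D_{s+1}$, the layout $W_k^i$ has this marginal law, independently of $(u,i)$. For $k\ne2$, the index $i$ is uniform and independent of $u_k$. For $k=2$, each pair $(u_2,i)$ has probability at most $1/B^2$, and $u_2$ takes fewer than $2B$ values. In both cases, (9) bounds the expected divergence by $2\beta\ln2/B$. By Pinsker's and Jensen's inequalities,
$$\mathbb E\,\mathrm{TV}(P_{k,u_k,i,W_k^i},\,Q_{k,u_k})\le\sqrt{\beta/B}.$$

Given $\xi$, the decoys and coins of different cliques are independent. So $P_\xi$ is the product of the laws $P_{k,u_k,i,W_k^i}$. Let $Q_u$ be the product of the laws $Q_{k,u_k}$. The distance between two product laws is at most the sum of the distances between their factors. ∎

**Lemma 6.** *Even with a shared seed, an $(r,\beta)$-protocol for game $r$ has expected score at most $8K/L+rK\sqrt{\beta/B}$ under $\mathcal D_r$.*

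*Proof.* Let $\gamma_s$ be the best expected score of an $(s,\beta)$-protocol for game $s$. By fixing all coins, we see that a deterministic protocol attains it. Lemma 4 gives $\gamma_0\le8K/L$.

Take an optimal deterministic protocol for game $s+1$, and apply Lemma 5 to its first-round messages. We obtain the following $s$-round protocol for game $s$.

1. Use the shared seed to draw $(u,i)$ as in Section V-C, and then draw $Z$ from $Q_u$.
2. Clique $k$ uses its actual input as $W_k^i$. It privately draws its decoys, conditioned on its first message being $Z_k$. If this event has probability zero, it draws them unconditionally.
3. Run the remaining $s$ rounds with $Z$ as the first-round transcript. Output the parts of the tables that belong to layout $i$.

The variable $\xi$ has the same law in this simulation as in game $s+1$. Given $\xi$, the messages have law $Q_u$ in place of $P_\xi$. Given $(\xi,Z)$ with $P_\xi(Z)>0$, the decoys have the same law in both experiments, because conditioning on $Z$ constrains each clique separately.

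Scores lie in $[0,1]$, so the expected scores differ by at most $\mathbb E\,\mathrm{TV}(P_\xi,Q_u)$. Hence $\gamma_{s+1}\le\gamma_s+K\sqrt{\beta/B}$. ∎

**Lemma 7.** *Suppose a private-coin $b$-bit protocol for game 1 has expected score at least $\gamma$ on every tuple in the support of $\mathcal D_1$. Then*
$$\gamma^{1/K}\le\Big(K\sqrt{2^b/B}\Big)^{1/K}+\frac{8K}{L}\,2^{\,b(1-1/K)}.$$

*Proof.* Let $Z_k$ list the bit that clique $k$ would send at each node it owns in the protocol tree. This list has at most $2^b$ bits, and $Z$ determines the transcript. Apply Lemma 5 with $\beta=2^b$. Let $\pi_u$ be the law of the transcript when $Z$ has law $Q_u$, and put $\delta(\xi)=\mathrm{TV}(P_\xi,Q_u)$.

Fix $\xi$ and a transcript $\sigma$. This transcript occurs exactly when every $Z_k$ agrees with $\sigma$ at the nodes that clique $k$ owns along its path. These events concern the decoys and coins of different cliques, which are independent. The outputs are therefore independent given $(\xi,\sigma)$.

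The critical tier in game 1 is $2i+1$. Consider the law of $y_k(2i+1)$ on transcript $\sigma$, given $\xi$ and given that $Z_k$ agrees with $\sigma$. It depends only on $(\sigma,u_k,i,W_k^i)$. If agreement has probability zero, take this law to be the point mass at 1. Let $\phi_k(\sigma,\xi)\in[0,1]$ be the expectation of $2^{-|y_k(2i+1)-j|/K}$ under this law. Lemma 4 gives, for every fixed $\sigma$,
$$\mathbb E[\phi_k(\sigma,\xi)\mid u,i]\le8K/L.\tag{10}$$

For every $\xi$, the assumption on the score and conditional independence give
$$\gamma\le\sum_\sigma\Pr[\sigma\mid\xi]\prod_k\phi_k(\sigma,\xi)\le\delta(\xi)+\sum_\sigma\pi_u(\sigma)\prod_k\phi_k(\sigma,\xi).$$
Take $K$th roots. By subadditivity of $z\mapsto z^{1/K}$ and the arithmetic–geometric mean inequality,
$$\gamma^{1/K}\le\delta(\xi)^{1/K}+\sum_\sigma\pi_u(\sigma)^{1/K}\cdot\frac1K\sum_k\phi_k(\sigma,\xi).$$
Now average over $\xi$. Bound the first term by Jensen's inequality and Lemma 5. For the second, use (10) and
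$$\sum_\sigma\pi_u(\sigma)^{1/K}\le2^{\,b(1-1/K)},$$
which follows from concavity because there are $2^b$ transcripts. ∎

### f) Proofs for Theorems 2 and 3

The second parts of both theorems were proved in Appendix b). The achievable ratios in the first parts follow from (6). It remains to prove the impossibility bounds. Take $r=1$ for Theorem 2, and in both cases set
$$L=\lfloor\varepsilon\ell/16\rfloor,\qquad B=\lfloor R^{(1-\varepsilon/2)/r}\rfloor.$$
By (3) and $R\le h$,
$$Kn_r=O\big(R^{1-\varepsilon/2}h^{\varepsilon/4}\big)=O(h^{1-\varepsilon/4}).$$
Since $R^{\varepsilon/2}\ge\ell^{2Kr}\ge\ell^4$, we also have
$$(2L+2)(T_r+3)=O(\ell R^{1-\varepsilon/2})=O(R/\ell^3).$$
Thus (7) holds with $s=r$ for sufficiently large $h$. Moreover, every $\beta\le R^{(1-\varepsilon)/r}$ satisfies
$$\sqrt{\beta/B}=O\big(R^{-\varepsilon/(4r)}\big)=O(\ell^{-K}).\tag{11}$$

**Proof of Theorem 3(1).** By Lemmas 3 and 6 and by (11), every $(r,\beta)$-protocol, even with a shared seed, has ratio at most
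$$4\Big(\frac{8K}L+rK\sqrt{\beta/B}\Big)=O(1/\ell).$$
∎

**Proof of Theorem 2(1).** A $b$-bit protocol can be simulated in one round by broadcasting the lists $Z_k$ from the proof of Lemma 7. These have at most $2^b\le R^{1-\varepsilon}$ bits, so the preceding bound gives $\eta(b)=O(1/\ell)$.

Lemmas 3 and 7, together with (11), also give
$$\big(\eta(b)/4\big)^{1/K}=O(1/\ell)+O\big(2^{\,b(1-1/K)}/\ell\big).$$
Hence $\eta(b)=O(2^{b(K-1)}/\ell^K)$. The smaller of these two bounds matches (6) up to a constant factor. ∎
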